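# One Probing Order for Every Overhead in User-Centric Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In Probing-augmented User-Centric Selection (PUCS), a platform probes up to $I$ arms, assigns its plays, and forfeits a fraction $\alpha(t)$ of the reward if it made $t$ probes. We ask how much is lost when the probing order must be chosen without knowing the overhead function $\alpha$. Against the best probing set, we give a deterministic greedy order that is a $(1-1/e)$-approximation for all $\alpha$ simultaneously, although the objective is not submodular. The previous guarantee was $(e-1)/(2e-1)$, even for known $\alpha$. Against the best fully adaptive policy, we construct one order that loses a factor $O(\log\log I/\log\log\log I)$ for every $\alpha$, using only fixed-time and single-threshold stopping rules. We prove a matching lower bound, which holds with one play and for randomized, adaptive probing rules.

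## 1 Introduction

User-centric selection [2] assigns $K$ plays to $M$ arms, each of which has a random number of resources and offers random rewards. In ridesharing, the plays are drivers, the arms are pickup zones, and the resources are waiting passengers. The PUCS framework of Xu et al. [1] lets the platform inspect some zones before dispatching. Inspecting $t$ zones multiplies the final reward by $1-\alpha(t)$.

The distributions and the overhead come from different sources. Demand can be estimated in advance from trip records, whereas the cost of delay depends on the load and on passenger patience at the moment of dispatch. A platform would therefore like to prepare one list of zones, and use the current overhead only to decide where to stop.

The offline algorithm of [1] happens to work this way. It builds a chain of sets without reading $\alpha$, and consults $\alpha$ only to choose a member of the chain. This raises a question that [1] does not pursue: *how good can one probing order be for all overhead functions at once?*

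We study two benchmarks. The first is the best probing set, as in [1]. The second is the best policy that knows $\alpha$ and decides after each observation what to probe next and whether to stop. The second can be larger by a factor $\Theta(\log I)$, because a policy can stop right after a lucky probe.

**Contributions.**

- Against the best probing set, we give a greedy order whose every prefix is a $(1-1/e)$-approximation for its length (Theorem 1). This raises the guarantee of [1] from about $0.387$ to about $0.632$.
- Against adaptive policies, we give a deterministic order that is $O(\log\log I/\log\log\log I)$-competitive for every overhead and any number of plays and resources (Theorem 2).
- We show that this rate is optimal for every probing rule that does not know the overhead (Theorem 3).

## 2 Related Work

Xu et al. [1] obtain the ratio $(e-1)/(2e-1)$ by running greedy on a submodular surrogate that ignores the unprobed arms. We know of no published improvement. Search with discounting goes back to Weitzman [3]. Amanatidis et al. [4] allow general time dependence when one box is selected, and obtain a constant factor from a precomputed schedule and a stopping threshold. Their schedule uses the time dependence. Theorem 3 shows that some such knowledge is necessary for a constant factor.

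Orders with good prefixes are the subject of incremental maximization. Greedy achieves $1-1/e$ for monotone submodular functions [5], and Bienkowski et al. [7] improve on this when computation is unrestricted. Beyond submodularity, Bernstein et al. [6] obtain about $0.382$ for accountable objectives and $0.432$ for 2-augmentable ones. Our first algorithm optimizes a modified objective, an idea familiar from non-oblivious local search [8] and distorted greedy [9]. The weights in distorted greedy depend on the budget, whereas ours do not.

For stochastic submodular maximization under a fixed cardinality budget, adaptivity gains only a constant factor [10, 11]. From that literature we borrow the comparison with an independent copy of the outcomes. Our second algorithm also uses geometrically growing phases [6], threshold stopping [12], a core–tail decomposition [13], and the ranking of items by tail statistics [14]. The new issue is how to divide one list among many tail levels without knowing which will matter.

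## 3 PUCS with Unknown Overhead

### 3.1 Arm, Play, and Resource Model

We use the offline model of [1]. Arm $m\in[M]$ has $D_m\in\{1,\dots,D_{\max}\}$ resources. Play $k\in[K]$ earns $R_{m,k}\ge0$, with finite mean $\mu_{m,k}$, if it receives one of them. These variables are independent and their distributions are known. Write $\omega_m=(D_m,R_{m,1},\dots,R_{m,K})$.

### 3.2 Probing Model

Probing arm $m$ reveals $\omega_m$. A probed arm serves its assigned plays in decreasing order of realized reward, and an unprobed arm serves them in decreasing order of mean. We represent the two cases by blocks of unit-capacity slots:

- The block $m^+$ has $D_m$ slots, each worth $R_{m,k}$ to play $k$.
- The block $m^-$ has $D_{\max}$ slots, the $i$-th worth $\mathbb P[D_m\ge i]\,\mu_{m,k}$ to play $k$.

By the rearrangement inequality, the best matching of a set of plays into $m^-$ equals their expected reward at the unprobed arm $m$.

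For a family $X$ of blocks, let $H(X)$ be the maximum weight of a matching between the plays and the slots of $X$, and let $W(X)=\mathbb E H(X)$. Put $\bar S=[M]\setminus S$. The best assignment after probing $S$ is worth $h(S)=H(S^+\cup\bar S^-)$. The objective and the surrogate of [1] are
$$f(S)=W(S^+\cup \bar S^-),\qquad f_{\rm prob}(S)=W(S^+).$$
We write $f_0=f(\emptyset)$.

An overhead is a nondecreasing function $\alpha:\{0,\dots,I\}\to[0,1]$ with $\alpha(0)=0$ and $\alpha(I)=1$. Put $\beta=1-\alpha$. We assume $M\ge I\ge2$, adding zero-reward arms if necessary. Such arms can be skipped when an order is executed.

### 3.3 Objectives

In the *non-adaptive setting*, the benchmark is $\max_{|S|\le I}R(S)$, where $R(S)=\beta(|S|)f(S)$.

In the *adaptive setting*, a policy probes arms one at a time. If it stops after probing $S$, it earns $\beta(|S|)h(S)$. Let $\mathrm{OPT}(\alpha)$ be the optimal expected reward of a policy that knows $\alpha$.

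An *oblivious probing rule* chooses the next arm using the distributions, $I$, past observations and private randomness, but not $\alpha$. A fixed order is the simplest example. The rule is *$c$-competitive* if, for every $\alpha$, it can be combined with a stopping rule that earns at least $\mathrm{OPT}(\alpha)/c$. Only the stopping rule may depend on $\alpha$.

## 4 The Non-Adaptive Setting

The function $f$ is not submodular. For example, take one play and two arms whose rewards are uniform on $\{1,3\}$ and on $\{0,2\}$. Then $f(\emptyset)=f(\{1\})=f(\{2\})=2$, while $f(\{1,2\})=9/4$. Thus $f$ can hide the usefulness of a probe. The surrogate $f_{\rm prob}$ has the opposite defect, since it rewards probing even a deterministic arm.

### 4.1 Blended Greedy Probing

We blend the two functions according to the value still supplied by the unprobed arms,
$$\Gamma(S)=f(S)-f_{\rm prob}(S).$$
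Define
$$\sigma(S)=\frac{\max\{0,\,3\Gamma(S)-f_0\}}{4\Gamma(S)},$$
with $\sigma(S)=0$ if $\Gamma(S)=0$. This weight falls from $1/2$ to $0$ as $\Gamma$ falls from $f_0$ to $f_0/3$.

> **Algorithm 1: Blended Greedy Probing**
>
> 1. Set $S_0=\emptyset$.
> 2. For $t=0,\dots,I-1$, choose $m\notin S_t$ maximizing
> $$(1-\sigma(S_t))\,f(S_t\cup\{m\})+\sigma(S_t)\,f_{\rm prob}(S_t\cup\{m\}),$$
> and set $S_{t+1}=S_t\cup\{m\}$.
> 3. Output the arms in the order chosen.

The analysis uses three lemmas, proved in Appendix A. Write $\Delta_m g(S)=g(S\cup\{m\})-g(S)$.

**Lemma 1.** *The functions $H$ and $W$ are monotone and submodular. The function $f$ is nondecreasing. The function $\Gamma$ is nonincreasing and takes values in $[0,f_0]$.*

**Lemma 2.** *For all $S,T\subseteq[M]$ and $\sigma\in[0,1/2]$,*
$$\sum_{m\in T\setminus S}\big[(1-\sigma)\Delta_mf(S)+\sigma\Delta_mf_{\rm prob}(S)\big]\ \ge\ f(T)-f(S)-(1-2\sigma)\Gamma(S).$$

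**Lemma 3.** *Fix $1\le b\le I$ and let $F^*=\max_{|T|\le b}f(T)$. Put*
$$\chi_t=\tfrac16\max\{0,\,3\Gamma(S_t)-f_0\},\qquad Z_t=F^*-f(S_t)+\chi_t-f_0/3 .$$
*Then $Z_{t+1}\le(1-\frac1b)Z_t$ at all steps but at most one. At the exceptional step, $Z_{t+1}\le(1-\frac2{3b})Z_t$.*

**Theorem 1.** *For every $b\le I$, Algorithm 1 satisfies $f(S_b)\ge(1-1/e)\max_{|T|\le b}f(T)$. Consequently, for every overhead $\alpha$,*
$$\max_{b\le I} R(S_b)\ \ge\ (1-1/e)\max_{|S|\le I} R(S).$$

*Proof.* The case $b=0$ is trivial. For $b\ge1$, let $q_b=(1-\frac1b)^{b-1}(1-\frac2{3b})$. Then $q_1=1/3<1/e$. For $b\ge2$,
$$(b-1)\ln\Big(1-\frac1b\Big)=-1+\sum_{i\ge1}\frac1{i(i+1)b^i}\le-1+\frac1{2b}+\frac1{6b(b-1)}\le-1+\frac2{3b},$$
so again $q_b\le1/e$.

Since $Z_0=F^*-f_0\ge0$, Lemma 3 gives $Z_b\le q_bZ_0\le(F^*-f_0)/e$. Hence
$$f(S_b)\ge F^*-Z_b-\frac{f_0}3\ge\Big(1-\frac1e\Big)F^*+\Big(\frac1e-\frac13\Big)f_0\ge\Big(1-\frac1e\Big)F^*.$$
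For the second claim, take $b$ to be the size of an optimal probing set. ∎

### 4.2 Time Complexity Analysis

Algorithm 1 makes $O(IM)$ evaluations of expected matching values, the same order as the greedy algorithm of [1]. Like the offline theorem of [1], our guarantees are stated for exact expectations.

## 5 The Adaptive Setting

A list that maximizes expected value may favor arms with steady rewards. An adaptive policy can instead try rare, large rewards at many time scales and stop at its first success. The overhead determines how rare those rewards should be, so our list covers several degrees of rarity at every time scale.

### 5.1 Parameters

Let $L=\lceil\log_2I\rceil$, and let $n_j=2^j$ for $0\le j<L$. Let $r\ge2$ be the least integer with $r^r\ge L$. Then $r=\Theta(\log\log I/\log\log\log I)$ as $I\to\infty$.

Let $G_n$ be the first $n$ arms chosen by ordinary greedy on $f_{\rm prob}$, and put $g_j=f_{\rm prob}(G_{n_j})$. Let $v_m=H(\{m^+\})$ be the realized value of arm $m$ alone. The variables $v_m$ are independent, and $h(S)\ge v_m$ for $m\in S$. We write $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$ and define
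$$\mathrm{Tail}_j(y)=\max_{|S|\le2n_j}\ \sum_{m\in S}\mathbb E[v_m;\,v_m>y].$$

### 5.2 Multiscale Probing

> **Algorithm 2: Multiscale Probing**
>
> 1. Start the list with the arm in $G_1$.
> 2. For $j=3,\dots,L-1$, append the following sets, skipping arms already listed:
>    - the set $G_{n_j/8}$;
>    - for $1\le i\le j-3$, the set $P_{j,i}$ of the $n_j/2^{i+3}$ arms with largest $\mathbb P[v_m>2^ig_j]$;
>    - for $1\le i\le r$, the set $Q_{j,i}$ of the $\lfloor n_j/(8r)\rfloor$ arms with largest $\mathbb E[v_m;\,v_m>r^ig_j]$.
> 3. Append the remaining arms.

Phase $j$ adds at most $3n_j/8$ arms, so all of its sets lie within the first $n_j$ positions. The construction uses $O(IM)$ values of $f_{\rm prob}$ and $O(ML^2)$ single-arm tail statistics.

We call a stopping rule *simple* if it stops at a fixed time, or if it stops at the first time $t$ at which the arm $m$ just probed has $\beta(t)v_m>\theta$, for a fixed $\theta$. In the latter case it stops at time $I$ if this never happens.

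### 5.3 Theoretical Analysis

**Theorem 2.** *For every overhead $\alpha$, some simple stopping rule on the order of Algorithm 2 earns at least $\mathrm{OPT}(\alpha)/(3200\,r)$. The order is therefore $O(\log\log I/\log\log\log I)$-competitive.*

Fix $\alpha$, and let $V$ be the supremum of the expected rewards of simple rules on this order. Stopping immediately shows $V\ge f_0$. We may assume that the rewards are not all zero, so $V>0$ and $g_j>0$.

Whenever $\beta(n_j)>0$, round it down to a power of two, denoted $\beta_j$. For each value that occurs, keep only the largest index $j$ with that value, and let $J$ be the set of kept indices. Put
$$B_j=\beta_jg_j,\qquad s=48V.$$
The first $n_j$ positions contain $G_{\lceil n_j/8\rceil}$, and greedy increments are nonincreasing. Stopping at time $n_j$ therefore earns at least $B_j/8$, so
$$B_j\le 8V=s/6. \tag{1}$$

Now fix any adaptive policy. Let $A_j$ be the set of its first $2n_j$ probed arms, or all its probed arms if it stops sooner. Let
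$$A_j^{\rm small}=\{m\in A_j:\beta_jv_m\le s\},\qquad N_j=|A_j\setminus A_j^{\rm small}|.$$
Maxima over an empty $J$ are zero. The following lemmas are proved in Appendix B.

**Lemma 4.** *For each $j$ there are functions $u_m=u_m(\omega_m)\in[0,v_m]$ such that:*

*(a) $H(S^+)\le g_j+\sum_{m\in S}u_m$ for every $S$ and every realization;*

*(b) $\sum_{m\in S}\mathbb Eu_m\le3g_j$ whenever $|S|\le2n_j$.*

*Moreover, (c) $\mathrm{Tail}_j(y)\le6g_j$ for all $y\ge6g_j$.*

**Lemma 5.** *For each $j\in J$, let $U_j$ be a fixed subset of the first $n_j$ listed arms. If $\theta\ge2V$, then*
$$\sum_{j\in J}\sum_{m\in U_j}\mathbb E[\beta_jv_m;\,\beta_jv_m>\theta]\le4V.$$

**Lemma 6 (small values).** $\ \mathbb E\max_{j\in J}\beta_jH\big((A_j^{\rm small})^+\big)\le8V+2rs$.

**Lemma 7 (medium values).** $\ \mathbb E\max_{j\in J}N_j\le23$.

**Lemma 8 (large values).** $\ \sum_{j\in J}\beta_j\mathrm{Tail}_j(rs/\beta_j)\le(r+8)s+128rV$.

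*Proof of Theorem 2.* Subadditivity and monotonicity of $H$ give $h(S)\le f_0+H(S^+)$. Suppose the policy stops at a time $\tau\ge1$ with $\beta(\tau)>0$. Choose $j'$ with $n_{j'}\le\tau<2n_{j'}$, and then $j\in J$ with $\beta_j=\beta_{j'}$. Since $j\ge j'$, the probed set is $A_j$. Also $\beta(\tau)\le2\beta_j$. Hence, in every outcome,
$$\text{reward}\ \le\ f_0+2\max_{j\in J}\beta_jH(A_j^+). \tag{2}$$
Using subadditivity again,
$$\beta_jH(A_j^+)\le\beta_jH\big((A_j^{\rm small})^+\big)+rsN_j+\sum_{m\in A_j}\beta_jv_m\mathbf 1\{\beta_jv_m>rs\}.$$
The event $m\in A_j$ is independent of $\omega_m$, so the last sum has expectation at most $\beta_j\mathrm{Tail}_j(rs/\beta_j)$. Lemmas 6–8 now give
$$
\begin{aligned}
\mathrm{OPT}(\alpha)&\le V+2\big[8V+2rs+23rs+(r+8)s+128rV\big]\\
&=(785+2752r)V<3200\,rV. \qquad ∎
\end{aligned}
$$

**Comparison with fixed probing sets.** A fixed set can lose a factor $\Theta(\log I)$, even if it is chosen with knowledge of $\alpha$. For the upper bound, combine (2), Lemma 4 and $B_j\le R(G_{n_j})$ to get $\mathrm{OPT}(\alpha)\le(8L+1)\max_SR(S)$.

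For the lower bound, take one play, $I$ arms with Bernoulli$(1/I)$ rewards, and $\beta(t)=1/(t+1)$ for $t<I$. Every set has $R(S)\le1/I$. Stopping at the first success earns at least $\frac1{eI}\sum_{t=1}^{I-1}\frac1{t+1}$.

**Lower bound.** The rate in Theorem 2 cannot be improved. The proof is in Appendix C.

**Theorem 3.** *Let $q\ge2$ be an integer, let $\Lambda=q^{2q}$, and let $I>\Lambda^{2\Lambda}$. There is an instance with $K=D_{\max}=1$ on which every oblivious probing rule earns at most $(8/q)\,\mathrm{OPT}(\alpha)$ for some overhead $\alpha$. This holds even if the stopping time is chosen with knowledge of all outcomes.*

Since $\log\log\Lambda^{2\Lambda}=\Theta(q\log q)$, taking the largest admissible $q$ shows that the optimal worst-case competitive ratio is
$$\Theta\!\left(\frac{\log\log I}{\log\log\log I}\right).$$

## 6 Conclusion

A probing order can be prepared before the overhead is known. One order achieves $1-1/e$ of the best probing set under every overhead. Another competes with fully adaptive policies within $\Theta(\log\log I/\log\log\log I)$, a rate that neither randomization nor adaptive reordering can improve. The second result is asymptotic, and its constants are not optimized. We do not claim that the constant in Theorem 1 is best possible for PUCS.

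# Appendix: Supplementary Material

## Overview

Appendix A proves the lemmas behind Theorem 1, Appendix B proves those behind Theorem 2, and Appendix C proves Theorem 3. We use one external result: the maximum weight of a bipartite matching is a submodular function of the set of available vertices on one side [15].

## A Proofs for the Non-Adaptive Case

**Proof of Lemma 1.** Distinct blocks consist of disjoint sets of slots. Hence $H$ is monotone and submodular on any finite family of realized blocks, including families with several blocks from one arm. Taking expectations gives the same properties for $W$.

Let $m\notin S$. Fix the observations on $S$ and an optimal assignment for $h(S)$. After probing $m$, we may keep this assignment and serve the plays at $m$ in order of their means. By independence, the expected reward is unchanged. Reoptimizing can only increase it, so $f(S\cup\{m\})\ge f(S)$.

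Write $W(X\mid Y)=W(X\cup Y)-W(Y)$. For $S\subseteq T$,
$$0\le\Gamma(T)=W(\bar T^-\mid T^+)\le W(\bar T^-\mid S^+)\le W(\bar S^-\mid S^+)=\Gamma(S).$$
Finally, $\Gamma(\emptyset)=f_0$. ∎

**Proof of Lemma 2.** Let $U=T\setminus S$ and $X=S^+\cup\bar S^-$. For $m\in U$, put $c_m=W(X)-W(X\setminus\{m^-\})$, and let $c=\sum_{m\in U}c_m$. Submodularity and monotonicity give
$$c\le W(X)-W(X\setminus U^-)\le\Gamma(S). \tag{3}$$

We have $f(T)\le f(S\cup U)$, and we bound the latter in two ways. First, add the blocks $U^+$ while keeping the blocks $U^-$:
$$
\begin{aligned}
f(S\cup U)\le W(X\cup U^+)&\le f(S)+\sum_{m\in U}W\big(\{m^+\}\mid X\setminus\{m^-\}\big)\\
&=f(S)+c+\sum_{m\in U}\Delta_mf(S).
\end{aligned}
$$
Second, remove $U^-$ before adding $U^+$, and use (3):
$$
\begin{aligned}
f(S\cup U)&\le W(X\setminus U^-)+\sum_{m\in U}W(\{m^+\}\mid S^+)\\
&\le f(S)-c+\sum_{m\in U}\Delta_mf_{\rm prob}(S).
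\end{aligned}
$$
Combine these bounds with weights $1-\sigma$ and $\sigma$. The coefficient of $c$ is $1-2\sigma\ge0$, and $c\le\Gamma(S)$. ∎

**Proof of Lemma 3.** Write $\Gamma_t=\Gamma(S_t)$ and $\sigma_t=\sigma(S_t)$. By Lemma 1, $\sigma_t\in[0,1/2]$, and both
$$a_t=f(S_{t+1})-f(S_t)\quad\text{and}\quad d_t=\Gamma_t-\Gamma_{t+1}$$
are nonnegative. The surrogate increases by $a_t+d_t$, so the blended gain of the chosen arm is $a_t+\sigma_td_t$.

The definitions give
$$(1-2\sigma_t)\Gamma_t+\chi_t=\min\{\Gamma_t,\,f_0/3\}.$$
Lemma 2 and the greedy choice therefore imply
$$b\,(a_t+\sigma_td_t)\ge F^*-f(S_t)-(1-2\sigma_t)\Gamma_t\ge Z_t. \tag{4}$$

We compare this gain with $Z_t-Z_{t+1}=a_t+\chi_t-\chi_{t+1}$.

- If $\Gamma_t\le f_0/3$, then $\chi_t-\chi_{t+1}=0=\sigma_td_t$.
- If $\Gamma_{t+1}>f_0/3$, then $\chi_t-\chi_{t+1}=d_t/2\ge\sigma_td_t$.
- If $\Gamma_t>f_0/3\ge\Gamma_{t+1}$, then $\chi_t-\chi_{t+1}=\chi_t=\frac23\sigma_t\Gamma_t\ge\frac23\sigma_td_t$.

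By (4), $Z_t-Z_{t+1}\ge Z_t/b$ in the first two cases, and $Z_t-Z_{t+1}\ge2Z_t/(3b)$ in the third. The third case occurs at most once because $\Gamma_t$ is nonincreasing. ∎

## B Proofs for the Adaptive Case

We repeatedly use the following averaging fact. Given nonnegative scores and $k\le n$, the $k$ highest scores sum to at least $k/n$ times the total score of any set of at most $n$ arms.

**Proof of Lemma 4.** Let $G=G_{n_j}$, and let $G'$ be an independent copy of the blocks $G^+$. Define
$$u_m(\omega_m)=\mathbb E_{G'}\big[H(G'\cup\{m^+\})-H(G')\big].$$
Monotonicity and submodularity give $0\le u_m\le v_m$. They also give
$$H(S^+)\le\mathbb E_{G'}H(G'\cup S^+)\le g_j+\sum_{m\in S}u_m,$$
which is (a).

For $m\notin G$, we have $\mathbb Eu_m=\Delta_mf_{\rm prob}(G)\le g_j/n_j$, because this marginal is at most each of the first $n_j$ greedy increments. For $m\in G$, removing the copy of $m$ from $G'$ can only increase the marginal of $m^+$. Thus
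$$\mathbb Eu_m\le f_{\rm prob}(G)-f_{\rm prob}(G\setminus\{m\}).$$
By submodularity, these last quantities sum over $m\in G$ to at most $g_j$. This proves (b).

For (c), let $|S|\le2n_j$. The bound on the marginals outside $G$ gives
$$\mathbb E\max_{m\in S}v_m\le f_{\rm prob}(S\cup G)\le3g_j.$$
For $y\ge6g_j$, Markov's inequality shows that with probability at least $1/2$ no arm of $S$ exceeds $y$. Summing over the disjoint events that exactly one arm exceeds $y$, and using independence,
$$3g_j\ge\mathbb E\max_{m\in S}v_m\ge\frac12\sum_{m\in S}\mathbb E[v_m;\,v_m>y]. \qquad ∎$$

**Proof of Lemma 5.** For an arm $m$ in position $t_m\le I$, let $Y_m=\beta(t_m)v_m$. Consider the rule that stops at the first $Y_m>\theta$. It earns at most $V$ in expectation, so the probability that any $Y_m$ exceeds $\theta$ is at most $V/\theta\le1/2$. The rule therefore reaches each of these arms with probability at least $1/2$, independently of that arm's value. Hence
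$$\sum_m\mathbb E[Y_m;\,Y_m>\theta]\le2V.$$

For a fixed $m$, the numbers $\beta_j$ with $j\in J$ and $m\in U_j$ are distinct powers of two, each at most $\beta(t_m)$. Consequently,
$$\sum_{j\in J:\,m\in U_j}\beta_jv_m\mathbf 1\{\beta_jv_m>\theta\}\le2Y_m\mathbf 1\{Y_m>\theta\}.$$
Take expectations and sum over $m$. ∎

**Proof of Lemma 6.** Fix $j\in J$ and take $u_m$ from Lemma 4. Put
$$\xi_m=\frac{\beta_ju_m}s\,\mathbf 1\{\beta_jv_m\le s\}\in[0,1],\qquad\Xi_j=\sum_{m\in A_j}\xi_m.$$
Lemma 4(a) and (1) give $\beta_jH((A_j^{\rm small})^+)\le8V+s\,\Xi_j$. Lemma 4(b) and (1) give $\sum_{m\in A_j}\mathbb E\xi_m\le1/2$ for every possible value of $A_j$.

By convexity, $\mathbb E\,r^{\xi_m}\le1+(r-1)\mathbb E\xi_m\le e^{r\mathbb E\xi_m}$. The policy chooses each arm before seeing its state. Thus the product of $r^{\xi_m}e^{-r\mathbb E\xi_m}$ over the arms probed so far is a supermartingale, and $\mathbb E\,r^{\Xi_j}\le e^{r/2}\le r^r$.

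Jensen's inequality now gives
$$r^{\mathbb E\max_{j\in J}\Xi_j}\le\sum_{j\in J}\mathbb E\,r^{\Xi_j}\le Lr^r\le r^{2r}$$
when $J$ is nonempty. Hence $\mathbb E\max_{j\in J}\Xi_j\le2r$. ∎

**Proof of Lemma 7.** Let
$$\rho_j=\max_{|S|\le2n_j}\sum_{m\in S}\mathbb P[\beta_jv_m>s].$$
Call one of the first $2n_j$ probes a success if $\beta_jv_m>s$. From any history, the expected number of further successes is at most $\rho_j$. Counting each pair of successes at its earlier member gives $\mathbb E\binom{N_j}2\le\rho_j^2$. Since $N\le1+\binom N2$ for every integer $N\ge0$, it suffices to prove $\sum_{j\in J}\rho_j^2\le22$.

For $j\in J$, let $i=i(j)$ be the integer with $s/2<2^iB_j\le s$. By (1), $i\ge2$. Lemma 4(c) gives
$$\rho_j\le6B_j/s\le\min\{1,\,6\cdot2^{-i}\}. \tag{5}$$

The indices with $i\ge j-2$ contribute at most
$$\sum_{j\ge0}\min\{1,\,24\cdot2^{-j}\}^2<6.$$

For the other indices, take $U_j=P_{j,i}$. The averaging fact and (5) give
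$$\sum_{m\in U_j}\mathbb P[\beta_jv_m>s/2]\ge\sum_{m\in U_j}\mathbb P[v_m>2^ig_j]\ge2^{-i-4}\rho_j\ge\frac{\rho_j^2}{96}.$$
Apply Lemma 5 with $\theta=s/2=24V$, leaving the unused sets $U_j$ empty. The left sides sum to at most $1/6$, so these indices contribute at most $16$. ∎

**Proof of Lemma 8.** Put $w_j=\beta_j\mathrm{Tail}_j(rs/\beta_j)$. By Lemma 4(c) and (1), $w_j\le6B_j\le s$.

At most $3+\lceil\log_2r\rceil\le r+2$ indices have $n_j<8r$. They contribute at most $(r+2)s$. The indices with $B_j\le s/r^r$ contribute at most $6Ls/r^r\le6s$.

For each remaining $j$, there is an $i\in\{1,\dots,r\}$ with $s<r^iB_j\le rs$. Take $U_j=Q_{j,i}$, which has at least $n_j/(16r)$ arms. The averaging fact gives
$$\sum_{m\in U_j}\mathbb E[\beta_jv_m;\,\beta_jv_m>s]\ge\beta_j\sum_{m\in U_j}\mathbb E[v_m;\,v_m>r^ig_j]\ge\frac{\beta_j\mathrm{Tail}_j(r^ig_j)}{32r}\ge\frac{w_j}{32r}.$$
Lemma 5 with $\theta=s$ bounds the sum of these $w_j$ by $128rV$. ∎

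## C Proof of the Lower Bound

**Proof of Theorem 3.**

*The instance.* There is one play, and every arm has one resource. For each $j\in[\Lambda]$ and $i\in[q]$, create $I$ arms of type $(j,i)$. Such an arm pays
$$x_{j,i}=\Lambda^jq^i\quad\text{with probability }x_{j,i}^{-2},$$
and zero otherwise. Its mean is $1/x_{j,i}\le1$. Since $\Lambda=q^{2q}$, the prizes of distinct types differ by a factor of at least $q$. Dividing all rewards by the largest prize would put them in $[0,1]$ without changing any ratio.

*The overheads.* Let $\ell_j=\Lambda^{2j}$. For each $i\in[q]$, partition $[\Lambda]$ into consecutive intervals of length $q^{2i}$, called $i$-windows. Given an $i$-window $\mathcal J$ and a time $t\ge1$, set
$$j(t)=\min\{j\in\mathcal J:t\le\ell_j\},\qquad\beta(t)=\Lambda^{-j(t)}.$$
Set $\beta(t)=0$ if there is no such $j$, and $\beta(0)=1$. This function is nonincreasing, and $\beta(I)=0$ because $I>\ell_\Lambda$. It therefore defines a valid overhead.

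*A policy that knows the overhead.* At time $t$, probe a new arm of type $(j(t),i)$, and stop at the first prize. A prize earns at least $q^i$ after discounting. Each $j\in\mathcal J$ is used at least $\frac34\ell_j$ times, with success probability $1/(\ell_jq^{2i})$ each time. The probability of finding no prize is at most $e^{-3/4}<1/2$. Hence
$$\mathrm{OPT}(\alpha)\ge q^i/2. \tag{6}$$

*Choosing the overhead.* Fix an oblivious probing rule and run it for $I$ steps without stopping. The law of its sequence $m_1,\dots,m_I$ does not depend on $\alpha$. Let $\phi_{j,i}$ be the expected fraction of its first $\ell_j$ probes that have type $(j,i)$. For every $j$ we have $\sum_i\phi_{j,i}\le1$. Averaging first over $i$ and then over the $i$-windows, we find an $i$ and an $i$-window $\mathcal J$ with
$$\sum_{j\in\mathcal J}\phi_{j,i}\le|\mathcal J|/q=q^{2i-1}. \tag{7}$$
Use the overhead of this window.

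*The reward of the oblivious rule.* Let $Y_t=\beta(t)R_{m_t,1}$. Unprobed arms are worth at most $1$, and $\beta$ is nonincreasing. Any stopping time, even one chosen in hindsight, therefore earns at most $1+\max_tY_t$.

Divide the probes with $\beta(t)>0$ into three groups, by comparing the prize of arm $m_t$ with $x_{j,i}$, where $j=j(t)$.

- If the prize is smaller, then $Y_t\le q^{i-1}$.
- If the prize is larger, the conditional mean of $Y_t$ is at most $q^{-i-1}/\ell_j$. There are at most $\ell_j$ such probes for each $j\in\mathcal J$. Their expected sum is at most $q^{2i}q^{-i-1}=q^{i-1}$.
- If the prize is equal, the conditional mean of $Y_t$ is $q^{-i}/\ell_j$. By (7), the expected sum over these probes is at most $q^{-i}\sum_{j\in\mathcal J}\phi_{j,i}\le q^{i-1}$.

The expected reward is thus at most $1+3q^{i-1}\le4q^{i-1}$. By (6), this is at most $(8/q)\,\mathrm{OPT}(\alpha)$. ∎
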